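# Subdifferentials at Infinity, Lipschitz Transport and Isoperimetry for Semialgebraic Gibbs Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an extended real-valued semialgebraic function on $\mathbb R^n$ that is bounded below and whose epigraph is the closure of a nonempty connected open set. We prove that zero belongs to none of the directional subdifferentials of $f$ at infinity if and only if $e^{-f}$ is integrable and the Gibbs measure $\mu\propto e^{-f}dx$ is the image of the radial exponential law on $\mathbb R^{2n+5}$ under a globally Lipschitz map. The Gaussian law can replace the exponential law exactly when the norms of the subgradients of $f$ grow at least linearly. This is a counterpart of Caffarelli's contraction theorem that needs no convexity, smoothness or curvature bound; the Lipschitz constant is not estimated. If $f$ is also coercive with unbounded domain, we find the exact asymptotics of the isoperimetric profile of $\mu$ at small volumes. When the growth of $f$ is exactly linear, the directional subdifferentials at infinity locate the almost isoperimetric sets.

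## 1 Introduction

The limiting subdifferential is a basic first-order tool of nonconvex optimization (see [1]). Kim, Nguyen and Pham [2] extended it to infinity in order to treat problems on unbounded sets, and a convex theory was developed in [3]. Kien, Tuyen and Nghi [4] refined the construction to subdifferentials $\partial f(\infty;u)$ that depend on a unit direction $u$. Their results on solvability, coercivity and weak sharp minima at infinity rest on the condition
$$0\notin\partial f(\infty;u)\quad\text{for every unit vector }u,\tag{1}$$
where $f$ is the objective plus the indicator function of the feasible set.

Condition (1) is used there as a sufficient condition, and one may ask what global structure it characterizes. We answer this question for semialgebraic problems through the Gibbs measure $\mu\propto e^{-f}dx$, which is the equilibrium law of the gradient flow perturbed by noise. A strong form of good behavior for $\mu$ is to be the image of a Gaussian or exponential law under a Lipschitz map. Such a map transfers isoperimetric, Poincaré and logarithmic Sobolev inequalities from the model law to $\mu$.

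Caffarelli [5] proved that a Lipschitz map from the Gaussian law exists when $f$ is strongly convex. The extensions in [6–9] either bound the Hessian from below or perturb a convex potential by a Lipschitz function. For the weaker question of isoperimetry, Milman [10] showed that sufficiently strong concentration is enough under a lower Hessian bound. Lyapunov methods [11, 12] use bounds on quantities such as $\langle x,\nabla f\rangle$ or $\Delta f$, and spectral criteria for polynomial potentials appear in [13, 14]. Already for the Rosenbrock function, the Hessian, $\langle x,\nabla f\rangle$ and $\|\nabla f\|^2-\Delta f$ are all unbounded below (Example 4.1).

Suppose that $f$ is semialgebraic and bounded below, and that its epigraph is the closure of a nonempty connected open set. Our contributions are the following.

- **Lipschitz transport** (Theorem 4.1). Condition (1) holds if and only if $e^{-f}$ is integrable and $\mu$ is a Lipschitz image of the exponential law on $\mathbb R^{2n+5}$. More generally, for $0<\alpha\le2$, the law proportional to $e^{-\|y\|^\alpha/\alpha}$ can be used exactly when $\operatorname{dist}(0,\partial f(x))\ge c\|x\|^{\alpha-1}$ for some $c>0$ and all large $x$. Within this class, Gaussian tails alone therefore make $\mu$ a Lipschitz image of a Gaussian measure.

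- **Isoperimetry** (Theorems 4.2 and 4.3). If $f$ is coercive with unbounded domain, complements of balls are asymptotically isoperimetric at small volumes, and the sharp constant is given by subgradients. If $m:=\min_u\operatorname{dist}(0,\partial f(\infty;u))$ is positive and finite, the profile is asymptotic to $mp$. Almost optimal sets then escape along directions with $mu\in\partial f(\infty;u)$.

We use resolution of singularities to split the lift of $\mu$ to the epigraph into finitely many explicit measures on cones. Resolution is a standard tool for Laplace integrals [15], and Bos and Milman [16] used it for Sobolev inequalities. The closest geometric precedents are the Poincaré inequality on bounded subanalytic domains [17] and the Lipschitz conic structure behind it (see [18]). Those results control distances, whereas here the measure must also be matched exactly. We achieve this with the perturbation theorem of [9] and a gluing construction that ends with Moser's argument [19].

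Section 2 collects definitions and known results. Section 3 contains the decomposition and the gluing construction. Section 4 proves the main theorems, and Section 5 lists some open questions.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$ and $\delta_\Omega$ for the indicator function of $\Omega$, and we put $\operatorname{dist}(0,\emptyset)=\infty$. The letter $C$ denotes positive constants that may change from line to line.

The image of a measure $\nu$ under a map $T$ is $T_\#\nu$. It is a *Lipschitz image* of $\nu$ if $T$ is globally Lipschitz. Let $\nu_{\alpha,N}$ be the probability measure on $\mathbb R^N$ with density proportional to $e^{-\|y\|^\alpha/\alpha}$. Thus $\nu_{1,N}$ is the *exponential law* and $\gamma_N:=\nu_{2,N}$ is the standard Gaussian measure.

For a probability measure $\mu$ and a Borel set $A$, put $A^h:=\{x\mid \operatorname{dist}(x,A)<h\}$. The *boundary measure* and the *isoperimetric profile* are
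$$\mu^+(A):=\liminf_{h\downarrow0}\frac{\mu(A^h)-\mu(A)}h,\qquad I_\mu(p):=\inf\{\mu^+(A)\mid\mu(A)=p\}.$$

Unless stated otherwise, $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ satisfies:

(A$_1$) $f$ is proper, lower semicontinuous (l.s.c.), semialgebraic and bounded below.

(A$_2$) $\operatorname{epi}f$ is the closure of a connected open set.

Then $E:=\operatorname{int}\operatorname{epi}f$ is connected and dense in $\operatorname{epi}f$. Assumption (A$_2$) holds for $f=f_0+\delta_\Omega$ when $f_0$ is continuous and $\Omega$ is the closure of a connected open set. If $Z:=\int e^{-f}dx$ is finite, the *Gibbs measure* is $\mu:=Z^{-1}e^{-f}dx$. Adding a constant to $f$ does not change $\mu$, so we assume $f\ge1$ in the proofs.

### 2.2 Subdifferentials at Infinity

Let $\widehat\partial f$ and $\partial f$ be the regular and limiting subdifferentials [1]. For $u\in\mathbb S$, the notation $x_k\xrightarrow{u}\infty$ means that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to u$. By [4, Proposition 3.6],
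$$\partial f(\infty;u)=\{\xi\mid \exists\,x_k\xrightarrow{u}\infty,\ \xi_k\in\partial f(x_k),\ \xi_k\to\xi\}.$$
The directional neighborhoods of infinity are
$$V_{R,\delta}(\infty;u):=\big\{x\ \big|\ \|x\|>R,\ \big\|x/\|x\|-u\big\|\le\delta\big\}.$$

For $\alpha>0$, we define two numbers in $[0,\infty]$:
$$m_\alpha:=\liminf_{\|x\|\to\infty}\frac{\operatorname{dist}(0,\partial f(x))}{\|x\|^{\alpha-1}},\qquad c_\alpha:=\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|^\alpha}.$$
By compactness, $m_1=\min_{u\in\mathbb S}\operatorname{dist}(0,\partial f(\infty;u))$. Hence (1) says exactly that $m_1>0$.

### 2.3 Semialgebraic Geometry

We use the following standard facts (see [20]).

(S$_1$) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial.

(S$_2$) A semialgebraic function of one variable $s$ is $C^1$ for large $s$. It is either eventually zero or asymptotic to $cs^q$, with $c\ne0$ and $q\in\mathbb Q$.

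(S$_3$) An unbounded semialgebraic set contains a semialgebraic curve $x(s)$, defined for large $s$, with $\|x(s)\|=s$ and $\|x'(s)\|\to1$.

The next statement is Hironaka's theorem, applied in projective space to the union of $\{P=0\}$ and the hyperplane at infinity.

**Lemma 2.1** (see [21] and [22, Chapter 3]). *Let $P$ be a nonzero polynomial on $\mathbb R^d$ that is divisible by every coordinate. There exist a compact real analytic $d$-manifold $M$, an open set $M_0\subset M$ and an analytic diffeomorphism $\sigma:M_0\to\{P\neq0\}$ with the following property. Every point of $M$ is the center of an analytic chart $w$ in which $M_0\supset\{w_1\cdots w_d\ne0\}$, and in which $\det D\sigma$ and each component of $\sigma$ are monomials with integer exponents times nowhere vanishing analytic functions.*

### 2.4 Lipschitz Images of Gaussian Measures

Two known transport results will be needed.

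**Lemma 2.2.**

(i) (see [5]) *Suppose that a probability density on an open interval is $e^{-y^2/2}$ times a positive log-concave function. Then the increasing map from $\mathbb R$ onto that interval which sends $\gamma_1$ to this law is $1$-Lipschitz.*

(ii) (see [9, Theorem 1]) *If $W:\mathbb R^N\to\mathbb R$ is Lipschitz, then the probability measure proportional to $e^{-W}\gamma_N$ is a Lipschitz image of $\gamma_N$.*

In (ii), the constant of the map depends only on the Lipschitz constant of $W$. Thus the case of smooth $W$ gives the general case by approximation.

## 3 Structure of Gibbs Measures at Infinity

In this section, we first relate subgradients to growth and tails. We then decompose the Gibbs measure and construct the transport maps.

### 3.1 Subgradients, Growth and Tails

The first lemma is a directional form of the classical use of Ekeland's principle for coercivity [23]. It does not require semialgebraicity or (A$_2$).

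**Lemma 3.1.** *Let $f$ be l.s.c. and bounded below. Suppose that $x_k\xrightarrow{u}\infty$ and $f(x_k)/\|x_k\|^\alpha\to c_\alpha<\infty$. Then there are $y_k\xrightarrow{u}\infty$ and $\xi_k\in\partial f(y_k)$ with $\|y_k\|^{1-\alpha}\xi_k\to\alpha c_\alpha u$.*

*Proof.* Put $g:=f-c_\alpha\|\cdot\|^\alpha$, and let $B_k$ be the closed ball with center $x_k$ and radius $\|x_k\|/2$. By the definition of $c_\alpha$, there are positive $\varepsilon_k\to0$ such that
$$g(x_k)\le\inf_{B_k}g+\varepsilon_k^2\|x_k\|^\alpha.$$
Ekeland's principle gives a point $y_k$ with $\|y_k-x_k\|\le\varepsilon_k\|x_k\|$ that minimizes $g+\varepsilon_k\|x_k\|^{\alpha-1}\|\cdot-y_k\|$ on $B_k$. For large $k$ it is an interior point. The Fermat rule and the sum rule yield $\xi_k\in\partial f(y_k)$ with
$$\big\|\xi_k-\alpha c_\alpha\|y_k\|^{\alpha-2}y_k\big\|\le\varepsilon_k\|x_k\|^{\alpha-1}.\qquad\square$$

**Remark 3.1.** If $0\notin\partial f(\infty;u)$, Lemma 3.1 excludes any sequence $x_k\xrightarrow{u}\infty$ with $f(x_k)=o(\|x_k\|)$. So $f$ is coercive on a narrow closed cone around $u$, and it attains its infimum there if that cone meets $\operatorname{dom}f$. With this proviso, the sum rule [4, Proposition 3.9] gives an affirmative answer to Question (Q) of [4]. The function $x_1^2+e^{x_2}$, proposed there as a counterexample with $u=(1,0)$, is in fact coercive on narrow cones around $u$.

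For semialgebraic functions, the growth constant is determined by the subgradients.

**Proposition 3.1.** *For every $\alpha>0$, one has $m_\alpha=\alpha c_\alpha$.*

*Proof.* Lemma 3.1 gives $m_\alpha\le\alpha c_\alpha$. Conversely, let $m'>m_\alpha$ be finite. The set of points $x$ admitting $\xi\in\widehat\partial f(x)$ with $\|\xi\|<m'\|x\|^{\alpha-1}$ is unbounded. Hence the semialgebraic function
$$g(s):=\inf\{\|\xi\|\mid \|x\|=s,\ \xi\in\widehat\partial f(x)\}$$
is eventually finite, and (S$_2$) shows that $g(s)\le(m'+o(1))s^{\alpha-1}$.

By (S$_3$), there is a semialgebraic curve $x(s)$ with $\|x(s)\|=s$ whose points admit $\xi(s)\in\widehat\partial f(x(s))$ with $\|\xi(s)\|<g(s)+1/s$. For large $s$, both $x$ and $f\circ x$ are $C^1$. Applying the regular subgradient inequality on both sides of $s$ gives $(f\circ x)'(s)=\langle\xi(s),x'(s)\rangle$. Integration yields $f(x(s))\le(m'/\alpha+o(1))s^\alpha$, and so $\alpha c_\alpha\le m'$. $\square$

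When $\operatorname{dom}f$ is unbounded, put $\psi(R):=\inf_{\|x\|\ge R}f(x)$. This function is finite, nondecreasing and semialgebraic, and $\psi(R)/R^\alpha\to c_\alpha$. If $f$ is also coercive, then (S$_2$) and Proposition 3.1 show that $0<m_\alpha<\infty$ for exactly one $\alpha>0$.

The function $\psi$ bounds the tails of the Gibbs measure from below.

**Lemma 3.2.** *If $\operatorname{dom}f$ is unbounded, then for all large $R$,*
$$\int_{\|x\|\ge R}e^{-f}dx\ge R^{-C}e^{-\psi(R+1)}.$$

*Proof.* The set $E$ is dense in $\operatorname{epi}f$ and is stable under increasing the last coordinate. Therefore the open set
$$O_R:=\{x\mid \|x\|>R,\ (x,\psi(R+1)+1)\in E\}$$
is nonempty. The supremum of the radii, at most $1$, of the balls contained in $O_R$ is a positive semialgebraic function of $R$. By (S$_2$), it is at least $R^{-C}$ for large $R$. Since $f\le\psi(R+1)+1$ on $O_R$, the claim follows. $\square$

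### 3.2 Decomposition into Model Measures

The building blocks of the decomposition are defined as follows.

**Definition 3.1.** Let $\mathcal C_\ell:=(0,\infty)\times(0,1)^\ell$, with points $(s,\theta)$ and Riemannian metric $ds^2+(1+s)^2\|d\theta\|^2$. A *model measure* on $\mathcal C_\ell$ has the form
$$d\pi=e^{-W(s,\theta)}\,s^{a_0}e^{-s^2/2}\prod_{j=1}^\ell\theta_j^{a_j}(1-\theta_j)^{b_j}\,ds\,d\theta,\tag{2}$$
where the $a_j$ and $b_j$ are nonnegative integers and $W$ is Lipschitz on $\mathcal C_\ell$.

Here a function $F$ is Lipschitz on $\mathcal C_\ell$ exactly when it is locally Lipschitz and satisfies $|\partial_sF|\le C$ and $\|\nabla_\theta F\|\le C(1+s)$ almost everywhere. In particular $|W|\le C(1+s)$, so model measures are finite.

Assume now that $c_\alpha>0$ for some $\alpha>0$. Then $\mu$ is well defined. Since the boundary of $\operatorname{epi}f$ is a null set, $\mu$ is the $x$-marginal of
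$$d\tilde\mu:=Z^{-1}e^{-t}\,dx\,dt\quad\text{on }E.$$
On $E$ we use the functions
$$r:=\sqrt{2t},\qquad z:=r^{-2/\alpha}x.$$
We have $t>1$ on $E$, and $z$ is bounded because $c_\alpha>0$.

The following decomposition underlies both main results.

**Proposition 3.2.** *Suppose that $c_\alpha>0$. Then $\tilde\mu$ is a finite sum of measures $H_\#\pi$, where $\pi$ is a model measure on some $\mathcal C_\ell$ with $\ell\le n+1$, and $H:\mathcal C_\ell\to E$ is a smooth submersion. Regarding $r$ and $z$ as functions on $\mathcal C_\ell$ through $H$, each term is of one of two types:*

(B) *$H$ and $W$ depend only on $\theta$ and are Lipschitz in $\theta$;*

(U) *for some constants $r_0\ge1$ and $\delta\in(0,1]$,*
$$r=r_0+s,\qquad\|\partial_sz\|\le Cr^{-1-\delta},\qquad\|\nabla_\theta z\|\le C.$$

*In both cases, $(rz,r)$ is a Lipschitz map on $\mathcal C_\ell$.*

*Proof.* *Step 1: monomial cubes.* Let $d:=n+1$. Choose a nonzero polynomial $P(x,t)$ that vanishes on the boundary of $E$ and is divisible by every coordinate, and apply Lemma 2.1.

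In each chart, write $t=\omega(w)w^{-\kappa}$ with $\omega$ nowhere zero and $\kappa\in\mathbb Z^d$. If $\kappa\ne0$, choose one $i$ with $\kappa_i\neq0$ and replace $w_i$ by $w_i|\omega|^{-1/\kappa_i}$. After shrinking and rescaling, the chart is defined near $[-1,1]^d$ and keeps the properties in Lemma 2.1. Moreover, $\omega$ is now constant unless $\kappa=0$.

Finitely many of the cubes $(-1,1)^d$ cover $M$. The functions $\prod_i(1-|w_i|)$, extended by zero, are Lipschitz on $M$ and have a positive sum. Dividing them by this sum gives a partition of unity. We split the pullback of $\tilde\mu$ according to this partition and the $2^d$ open orthants of each cube.

The image of an orthant is connected and misses the boundary of $E$. It therefore either lies in $E$ or carries no mass. Consider an orthant of the first kind, and reflect it to $(0,1)^d$.

Since $t>1$, all $\kappa_i$ are nonnegative. Each component of $z$ is a nowhere vanishing analytic function times a monomial with real exponents. These exponents are nonnegative because $z$ is bounded. Substitute $w_i=v_i^K$, where $K$ is an even positive integer so large that all the nonzero exponents become at least $1$. Then $z$ is Lipschitz in $v\in[0,1]^d$, and our piece of the measure is
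$$g(v)\,e^{-t}\prod_{i=1}^dv_i^{q_i}(1-v_i)\,dv.\tag{3}$$
Here $q_i\in\mathbb Z$, and $g$ is positive and Lipschitz on $[0,1]^d$.

Order the coordinates so that $\kappa_i>0$ exactly for $i\le k$. If $i>k$, then $t$ stays bounded when only $v_i$ tends to zero. Finiteness of (3) thus forces $q_i\ge0$ for $i>k$.

If $k=0$, then $t$ is Lipschitz in $v$. Taking $\theta=v$ and adding an independent variable $s$ with density proportional to $e^{-s^2/2}$ gives a term of type (B).

*Step 2: conic coordinates.* Suppose $k\ge1$. Then
$$r=r_0\prod_{i\le k}v_i^{-l_i},$$
where the $l_i:=K\kappa_i/2$ are positive integers and $r_0\ge\sqrt2$. Split the cube into $k$ parts according to which of $v_1,\dots,v_k$ is smallest. After relabeling, it suffices to treat the part where this is $v_1$. Parametrize it by $(\lambda,\theta_2,\dots,\theta_d)\in(0,1)^d$ through
$$v_i=1-\lambda\theta_i\quad(i\le k),\qquad v_i=\theta_i\quad(i>k),$$
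with the convention $\theta_1:=1$.

In these coordinates,
$$D:=\partial_\lambda\log r=\sum_{i\le k}\frac{l_i\theta_i}{v_i}\in\Big[\frac1{v_1},\frac C{v_1}\Big],\qquad\|\nabla_\theta\log r\|\le\frac C{v_1}.$$
For fixed $\theta$, the function $r$ increases from $r_0$ to $\infty$. Hence $(s,\theta)$, with $s:=r-r_0$, are smooth coordinates ranging over $\mathcal C_{d-1}$. In the new coordinates, implicit differentiation gives
$$0<\partial_s\lambda=\frac1{rD}\le\frac{v_1}r,\qquad\|\nabla_\theta\lambda\|\le C.\tag{4}$$
With $\delta:=1/\sum_{i\le k}l_i$, the formula for $r$ also gives
$$r_0/r\le v_1\le(r_0/r)^\delta.\tag{5}$$
Since $z$ is Lipschitz in $v$, the estimates in (U) follow from (4) and (5).

*Step 3: the density.* We have $s=r\lambda Q$, where
$$Q:=\lambda^{-1}\Big(1-\prod_{i\le k}v_i^{l_i}\Big)$$
is a polynomial in $(\lambda,\theta)$ and $Q\ge(1-v_1)/\lambda=1$. Also $dv=\lambda^{k-1}(rD)^{-1}ds\,d\theta$. Thus (3) becomes
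$$e^{-W}s^{2k-1}e^{-s^2/2}\prod_{i=2}^k\theta_i\prod_{i>k}\theta_i^{q_i}(1-\theta_i)\,ds\,d\theta,$$
where
$$e^{-W}=g\,e^{-r_0s-r_0^2/2}\,(rQ)^{1-2k}(rD)^{-1}\prod_{i\le k}v_i^{q_i}.$$

The functions $s$ and $\log r$ are Lipschitz on $\mathcal C_{d-1}$. By (4), so are $\log g$ and $\log Q$. If $F$ is $\log D$ or $\log v_i$ with $i\le k$, then (4), (5) and $v_i\ge v_1$ give
$$|\partial_sF|\le C/r,\qquad\|\nabla_\theta F\|\le C/v_1\le Cr.$$
Hence $W$ is Lipschitz on $\mathcal C_{d-1}$, and the term is of type (U). The last assertion of the proposition follows from (B), (U) and the boundedness of $z$. $\square$

### 3.3 Transport to Model Measures and Gluing

Every model measure can be reached from a Gaussian measure.

**Proposition 3.3.** *For every model measure $\pi$ on $\mathcal C_\ell$, there is a Lipschitz map $G:\mathbb R^{\ell+1}\to\mathcal C_\ell$ with $G_\#\gamma_{\ell+1}=\pi/\pi(\mathcal C_\ell)$.*

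*Proof.* Let $Y_0$ be the increasing map that sends $\gamma_1$ to the law proportional to $y^{a_0}e^{-y^2/2}$ on $(0,\infty)$. For $R\ge1$ and $1\le j\le\ell$, let $Y_j(R,\cdot)$ be the increasing map that sends $\gamma_1$ to the law proportional to $y^{a_j}(R-y)^{b_j}e^{-y^2/2}$ on $(0,R)$. These maps are $1$-Lipschitz by Lemma 2.2(i).

Let $R<R'$. The ratio of the density for $R'$ to the density for $R$ is nondecreasing in $y$. So $Y_j$ is nondecreasing in $R$. On the other hand, $Y_j/R$ has density
$$Z_j(R)^{-1}\theta^{a_j}(1-\theta)^{b_j}e^{-R^2\theta^2/2}\quad\text{on }(0,1),$$
where $Z_j(R)$ is the normalizing constant. For these densities the corresponding ratio is decreasing, so $Y_j/R$ is nonincreasing in $R$. Since $Y_j(R,\cdot)<R$, we obtain
$$0\le Y_j(R',\cdot)-Y_j(R,\cdot)\le R'-R.$$
Moreover, $Z_j$ is decreasing, while
$$R^{a_j+1}Z_j(R)=\int_0^Ry^{a_j}(1-y/R)^{b_j}e^{-y^2/2}dy$$
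is increasing. Hence $\log Z_j$ is Lipschitz on $[1,\infty)$.

For $\zeta=(\zeta_0,\dots,\zeta_\ell)\in\mathbb R^{\ell+1}$, define $G_0(\zeta):=(s,\theta)$ by
$$y_0:=Y_0(\zeta_0),\quad R:=1+y_0,\quad\theta_j:=\frac{Y_j(R,\zeta_j)}R,\quad s:=y_0\sqrt{1+\|\theta\|^2}.$$
Then $\|\nabla\theta_j\|\le C/R$, $\|\nabla s\|\le C$ and $1+s\le CR$. So $G_0$ is a Lipschitz map into $\mathcal C_\ell$.

Because $y_0^2+R^2\|\theta\|^2=s^2+(2y_0+1)\|\theta\|^2$, the measure $(G_0)_\#\gamma_{\ell+1}$ has the form (2), with the exponents of $\pi$ and with $W$ replaced by
$$W_0=\tfrac{a_0+1}2\log(1+\|\theta\|^2)+(y_0+\tfrac12)\|\theta\|^2+\sum_j\log Z_j(1+y_0)+\text{const}.$$
Here $y_0=s(1+\|\theta\|^2)^{-1/2}$, so $W_0$ is Lipschitz on $\mathcal C_\ell$. Consequently
$$\pi=(G_0)_\#\big(e^{(W_0-W)\circ G_0}\gamma_{\ell+1}\big),$$
and the exponent is Lipschitz on $\mathbb R^{\ell+1}$. Precomposing $G_0$ with the map from Lemma 2.2(ii) gives $G$. $\square$

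The next result assembles finitely many transport maps into one.

**Proposition 3.4.** *Let $X\subset\mathbb R^d$ be open and connected, and let $\varrho$ be a probability measure on $X$ with a smooth positive density. Suppose that*
$$\varrho=\sum_{j=1}^J\lambda_j(T_j)_\#\gamma_k,$$
*where $\lambda_j>0$ and the maps $T_j:\mathbb R^k\to X$ are Lipschitz. Then $\varrho=T_\#\gamma_{k+d+2}$ for a Lipschitz map $T:\mathbb R^{k+d+2}\to X$.*

*Proof.* *Step 1: matching $\varrho$ outside a compact subset of $X$.* Choose disjoint congruent open sectors $S_1,\dots,S_J\subset\mathbb R^2$ with vertex $0$ and an acute angle. For $(a,b)\in\mathbb R^2\times\mathbb R^k$, put
$$\tau_j:=\min\{\operatorname{dist}(a,\mathbb R^2\setminus S_j),\ \|b\|\}.$$
At each point, at most one $\tau_j$ is positive. Under $\gamma_{2+k}$, the direction $b/\|b\|$ is uniform and independent of $(\tau_1,\dots,\tau_J)$.

For $s\ge0$, the event $\{\tau_j>s\}$ has probability $F(s)\Gamma(s)$, where $\Gamma(s):=\gamma_k(\|b\|>s)$ and
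$$F(s):=\gamma_2(S_1+sv)=e^{-s^2\|v\|^2/2}\int_{S_1}e^{-s\langle v,a\rangle}d\gamma_2(a).$$
Here $v$ is the point on the bisector of $S_1$ at distance $1$ from its sides. The last integral is decreasing and log-convex in $s$. Therefore $0\le-F'/F\le C(1+s)$. Also, $-\Gamma'/\Gamma$ is comparable to $s$ on $[1,\infty)$.

Fix $s_0>1$ with $F(s_0)\le\min_j\lambda_j$. For $s\ge s_0$, define $\varphi_j(s)$ by
$$\lambda_j\Gamma(\varphi_j(s))=F(s)\Gamma(s).$$
Then $\varphi_j(s)\ge s$, and logarithmic differentiation gives $0<\varphi_j'\le C$. Extend $\varphi_j$ continuously so that it is zero on $[0,1]$ and affine on $[1,s_0]$.

The map $U_j:=\varphi_j(\tau_j)\,b/\|b\|$, set to zero where $b=0$, is Lipschitz because $\varphi_j(\tau_j)\le C\|b\|$. It sends the restriction of $\gamma_{2+k}$ to $\{\tau_j>1\}$ to a rotation-invariant measure. This measure equals $\lambda_j\gamma_k$ outside the closed ball $B_j$ of radius $\varphi_j(s_0)$. Its radial density is bounded below on $(0,\varphi_j(s_0))$, so it dominates $\varepsilon\lambda_j\gamma_k$ for some $\varepsilon>0$, which we take independent of $j$.

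Fix $x_*\in X$ and Lipschitz paths $\beta_j:[0,1]\to X$ from $x_*$ to $T_j(0)$. Define
$$S(a,b):=\begin{cases}x_*&\text{if all }\tau_j=0,\\ \beta_j(\tau_j)&\text{if }0<\tau_j\le1,\\ T_j(U_j)&\text{if }\tau_j>1.\end{cases}$$
This map is Lipschitz, since
$$S=x_*+\sum_j\big[\beta_j(\min\{\tau_j,1\})-x_*+T_j(U_j)-T_j(0)\big].$$
The measure $\varrho_1:=S_\#\gamma_{2+k}$ satisfies $\varrho_1\ge\varepsilon\varrho$. Furthermore, $\varrho_1-\varrho$ is supported in the compact set
$$K:=\bigcup_j\big(\beta_j([0,1])\cup T_j(B_j)\big)\subset X.$$

*Step 2: smoothing.* Choose $\chi\in C_c^\infty(X)$ equal to $1$ near $K$. For $y\in\mathbb R^d$, put $\vartheta(y):=\big(y_i/\sqrt{1+y_i^2}\big)_{i\le d}$. The law $\vartheta_\#\gamma_d$ has a $C^\infty$ density on $\mathbb R^d$ supported in $[-1,1]^d$. Define the Lipschitz map
$$\Psi(x,y):=x+\eta\chi(x)\vartheta(y).$$
For small $\eta>0$, each $\Psi(\cdot,y)$ is a diffeomorphism of $\mathbb R^d$ that is the identity outside $\operatorname{supp}\chi$. In particular, it preserves $X$.

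Let $\varrho_2:=\Psi_\#(\varrho_1\otimes\gamma_d)$, and write $\varrho_1=\varrho+(\varrho_1-\varrho)$. The first summand contributes an average of diffeomorphic images of $\varrho$, which has a smooth positive density on $X$. The second contributes its convolution with a smooth kernel. Thus $\varrho_2$ has a smooth density on $X$. This density is positive because $\varrho_1\ge\varepsilon\varrho$, and it agrees with that of $\varrho$ outside $\operatorname{supp}\chi$.

*Step 3: Moser's correction* [19]. Identify the measures with their densities. The function $\varrho_2-\varrho\in C_c^\infty(X)$ has integral zero. Since $X$ is connected, it equals $\operatorname{div}Y$ for some $Y\in C_c^\infty(X,\mathbb R^d)$. By the continuity equation, the flow of the field
$$\frac Y{(1-\tau)\varrho_2+\tau\varrho},\qquad0\le\tau\le1,$$
carries $\varrho_2$ to $\varrho$. Its time-one map $\Phi$ is smooth and is the identity outside a compact subset of $X$, so it is Lipschitz. The required map is $T(a,b,y):=\Phi(\Psi(S(a,b),y))$. $\square$

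## 4 Main Results and Applications

### 4.1 Lipschitz Transport

We can now characterize the Gibbs measures that are Lipschitz images of the laws $\nu_{\alpha,N}$.

**Theorem 4.1.** *Let $f$ satisfy* (A$_1$) *and* (A$_2$)*, and let $0<\alpha\le2$. The following assertions are equivalent:*

(i) *$m_\alpha>0$;*

(ii) *$f(x)\ge c\|x\|^\alpha$ for some $c>0$ and all large $x$;*

(iii) *$e^{-f}$ is integrable and $\mu$ is a Lipschitz image of $\nu_{\alpha,2n+5}$;*

(iv) *$\int e^{\varepsilon\|x\|^\alpha-f(x)}dx<\infty$ for some $\varepsilon>0$.*

*For $\alpha=1$, assertion* (i) *is condition* (1)*. For $\alpha=2$, the source measure in* (iii) *is the standard Gaussian measure.*

*Proof.* Proposition 3.1 gives (i) $\Leftrightarrow$ (ii).

(iii) $\Rightarrow$ (iv). A Lipschitz map satisfies $\|T(y)\|^\alpha\le C(1+\|y\|^\alpha)$, which gives (iv) for small $\varepsilon$. This argument works in every source dimension.

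(iv) $\Rightarrow$ (ii). We may assume that $\operatorname{dom}f$ is unbounded. By (iv), $\int_{\|x\|\ge R}e^{-f}\le Ce^{-\varepsilon R^\alpha}$. Lemma 3.2 then gives $\psi(R+1)\ge\varepsilon R^\alpha-C\log R$, and hence $c_\alpha\ge\varepsilon$.

(ii) $\Rightarrow$ (iii). The map $\Lambda(x,t):=(rz,r)$ is a diffeomorphism from $E$ onto a connected open set $X\subset\mathbb R^{n+1}$. So $\varrho:=\Lambda_\#\tilde\mu$ has a smooth positive density on $X$.

By Propositions 3.2 and 3.3, $\varrho$ is a finite convex combination of images of Gaussian measures under the Lipschitz maps $\Lambda\circ H\circ G$, which take values in $X$. Adding unused variables, we may take $\gamma_{n+2}$ as the source of all of them. With $N:=2n+5$, Proposition 3.4 provides a Lipschitz map
$$(U,r):\mathbb R^N\to X$$
that sends $\gamma_N$ to $\varrho$.

On $X$ we have $r\ge1$ and $\|U\|\le Cr$. The map $T_0:=r^{2/\alpha-1}U$ sends $\gamma_N$ to $\mu$. Since $\alpha\le2$ and $r(y)\le C(1+\|y\|)$, its local Lipschitz constant at $y$ is at most
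$$Cr(y)^{2/\alpha-1}\le C(1+\|y\|)^{2/\alpha-1}.\tag{6}$$
This proves (iii) for $\alpha=2$.

For $\alpha<2$, let $B(y):=b(\|y\|)\,y/\|y\|$ be the increasing radial map that sends $\nu_{\alpha,N}$ to $\gamma_N$. Near $s=0$, both $b(s)/s$ and $b'(s)$ are bounded. As $s\to\infty$, comparison of the radial tails and of their logarithmic derivatives gives
$$b(s)^2/2\sim s^\alpha/\alpha,\qquad b'(s)\sim s^{\alpha-1}/b(s).$$
Hence $\|DB(y)\|\le C(1+\|B(y)\|)^{1-2/\alpha}$. Together with (6), this shows that $T_0\circ B$ is Lipschitz. $\square$

**Remark 4.1.** Let $\Omega$ be semialgebraic and the closure of a nonempty connected open set. Let $f_0$ be continuous, semialgebraic and bounded below on $\Omega$.

(a) Under the hypotheses of [4, Theorem 4.2], the sum rule gives (1) for $f_0+\delta_\Omega$. So for every $\beta>0$, the law proportional to $e^{-\beta f_0}$ on $\Omega$ is a Lipschitz image of the exponential law.

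(b) For every $\lambda>0$, the law proportional to $e^{-f_0-\lambda\|x\|^2}$ on $\Omega$ is a Lipschitz image of a Gaussian measure. This covers the Gaussian measure conditioned on $\Omega$. If $\Omega$ is bounded, the same conclusion holds for the uniform measure on $\Omega$.

Theorem 4.1 gives exact criteria for the classical isoperimetric inequalities.

**Corollary 4.1.** *Assume* (A$_1$)*,* (A$_2$) *and $\int e^{-f}<\infty$.*

(i) *Cheeger's inequality $I_\mu(p)\ge c\min\{p,1-p\}$ holds with some $c>0$ if and only if* (1) *holds.*

(ii) *The Gaussian isoperimetric inequality $I_\mu\ge cI_{\gamma_1}$ holds with some $c>0$ if and only if $m_2>0$.*

*Proof.* If $T$ is $K$-Lipschitz, then $I_{T_\#\nu}\ge I_\nu/K$. The log-concave law $\nu_{1,N}$ satisfies Cheeger's inequality [24], and $I_{\gamma_N}=I_{\gamma_1}$ (see [25]). This proves sufficiency. Conversely, the two inequalities imply exponential and Gaussian concentration, respectively [25, Chapter 2]. These give assertion (iv) of Theorem 4.1 with $\alpha=1$ and $\alpha=2$. $\square$

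The following example lies outside the curvature, perturbation and drift conditions recalled in the introduction.

**Example 4.1.** Let $f(x)=x_1^2+w^2$ on $\mathbb R^2$, where $w:=x_2-x_1^2$. Then $\nabla f=(2x_1(1-2w),\,2w)$. Hence $\partial f(\infty;(0,1))=\mathbb R\times\{1\}$, and $\partial f(\infty;u)=\emptyset$ for every other $u$. Thus $m_1=1$ and $m_2=0$. By Theorem 4.1 and its proof, $\mu$ is a Lipschitz image of the exponential law, but of no $\gamma_N$.

The quantity $\partial_1^2f$ is unbounded below on $\{x_1=0\}$. So is $\langle x,\nabla f\rangle$ on $\{w=2\}$, and so is $\|\nabla f\|^2-\Delta f$ on $\{w=1/2\}$. Moreover, $f(0,a)-f(\pm\sqrt a,a)=a^2-a$ for $a>0$, so $f$ is not a Lipschitz perturbation of a convex function.

The function $f+x_2^2$ also has no lower Hessian bound and is not such a perturbation. Its Gibbs measure is a Lipschitz image of $\gamma_9$ by Remark 4.1(b).

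The next example shows that semialgebraicity cannot be omitted.

**Example 4.2.** Let $w:[0,\infty)\to(0,1]$ interpolate affinely between the values $w(k)=1/(k+1)$ and $w(k+\frac12)=\frac12$, for $k=0,1,\dots$ Put
$$\Omega:=\{x\in\mathbb R^2\mid x_1\ge0,\ |x_2|\le w(x_1)\},\qquad f:=x_1+\delta_\Omega.$$
Since $w$ is $1$-Lipschitz, every normal vector $\eta$ to $\Omega$ at a point with $x_1>0$ satisfies $|\eta_1|\le|\eta_2|$. Hence $m_1\ge1/\sqrt2$, and both (1) and (A$_2$) hold. However, the sets $A_k:=\{x_1\ge k\}$ satisfy $\mu^+(A_k)\le C\mu(A_k)/k$. So Cheeger's inequality fails, and $\mu$ is not a Lipschitz image of any $\nu_{1,N}$.

### 4.2 Isoperimetry at Infinity

In this subsection $\alpha>0$ is arbitrary. For small $p>0$, we write
$$L:=\log(1/p),\qquad L_\pm:=L\pm L^{3/4},\qquad E_p:=\{(x,t)\in E\mid t\le L_+\}.$$
If $c_\alpha>0$, then
$$\tilde\mu(E\setminus E_p)\le C\int_{L_+}^\infty t^{n/\alpha}e^{-t}dt=o(p).\tag{7}$$

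The sharp constants come from an approximate integration by parts formula.

**Proposition 4.1.** *Suppose that $c_\alpha>0$. Let $\phi:\mathbb R^n\to[0,1]$ be Lipschitz with $\mu(\phi>0)\le2p$, and put $P:=\int\|\nabla\phi\|\,d\mu$. Then, uniformly in $\phi$ as $p\downarrow0$,*
$$\int\phi\,d\mu=\frac1{\alpha L}\int_{E_p}\langle x,\nabla\phi(x)\rangle\,d\tilde\mu+o(p)+o(L^{1/\alpha-1})P.\tag{8}$$

*Proof.* We work with each term $H_\#\pi\le\tilde\mu$ of Proposition 3.2. Let $\Phi$ be $\phi$ composed with the $x$-component of $H$. Since $H$ is a submersion, the chain rule holds almost everywhere. For the Euclidean gradient in $(s,\theta)$, it gives
$$\|\nabla\Phi\|\le C(1+s)^{2/\alpha}\|\nabla\phi\|.\tag{9}$$

*Step 1: low levels.* We claim that, for some $\eta>0$ and all small $p$,
$$\int_{\{t\le L_-\}}\phi\,d\tilde\mu\le e^{-\eta L^{3/4}}P.\tag{10}$$

Let $\beta$ be a product, on a unit cube, of measures $\theta^a(1-\theta)^bd\theta$ with nonnegative integer exponents. Up to normalization, each factor is the image of the uniform measure on the unit sphere of $\mathbb R^{2a+2}\times\mathbb R^{2b+2}$ under $(y,y')\mapsto\|y\|^2$. The Sobolev inequality on a product of spheres and Hölder's inequality therefore give $\eta_0>0$ such that
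$$\int F\,d\beta\le C\beta(F>0)^{\eta_0}\int(\|\nabla F\|+F)\,d\beta\tag{11}$$
for all Lipschitz $F\ge0$. When $\beta(F>0)$ is small, the last term is absorbed by the left side.

For a term of type (B), inequality (11) gives $\int\Phi\,d\pi\le Cp^{\eta_0}P$.

For a term of type (U), consider a slab $Q_j:=\{j<s<j+1\}$, with $j\ge0$ an integer, that meets $\{t\le L_-\}$. Then $j^2/2\le L_-$. On this slab,
$$d\pi=e^{-j^2/2+O(\sqrt L)}d\beta,$$
where $\beta$ is a translate of a measure of the above kind. Its $s$-factor is $s^{a_0}ds$ for $j=0$ and $ds$ otherwise. Consequently
$$\beta(\Phi>0)\le2p\,e^{L_-+O(\sqrt L)}\le e^{-L^{3/4}/2}.$$
Apply (11) and (9), and return to $\pi$ at the cost of a factor $e^{O(\sqrt L)}$. For small $p$ we obtain
$$\int_{Q_j}\Phi\,d\pi\le e^{-\eta_0L^{3/4}/3}\int_{Q_j}\|\nabla\phi\|\,d\pi.$$
Summing over the slabs and the finitely many terms proves (10).

*Step 2: integration along rays.* For a term of type (U), the relation $x=r^{2/\alpha}z$ gives
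$$\frac\alpha2\,s\,\partial_sx=x+O(r^{2/\alpha-\delta})=x+o(L^{1/\alpha})\quad\text{uniformly on }\{t\le L_+\}.$$
Integration by parts in $s$, using (2), gives
$$\int_{\{t\le L_+\}}s\,\partial_s\Phi\,d\pi=\int_{\{t\le L_+\}}(s^2+s\,\partial_sW-a_0-1)\,\Phi\,d\pi+o(p).$$
Indeed, there is no boundary term at $s=0$, and the one at $t=L_+$ is at most $e^{-L_++O(\sqrt L)}=o(p)$. The factor in parentheses equals $2t+O(\sqrt L)$.

For a term of type (B), both $x$ and $t$ are bounded. So $\int\langle x,\nabla\phi\rangle d\pi=O(P)$ and $\int t\Phi\,d\pi=O(p)$. Summing over all terms, we get
$$\int_{E_p}\langle x,\nabla\phi\rangle\,d\tilde\mu=\alpha\int_{E_p}t\phi\,d\tilde\mu+O(\sqrt L\,p)+o(L^{1/\alpha})P.$$

Finally, (7) and (10) show that
$$\int_{E_p}t\phi\,d\tilde\mu=L\int\phi\,d\mu+o(Lp)+O(Le^{-\eta L^{3/4}})P.$$
Dividing by $\alpha L$ yields (8). $\square$

The small-volume isoperimetric profile is determined by the subgradients at infinity.

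**Theorem 4.2.** *Let $f$ satisfy* (A$_1$) *and* (A$_2$)*, and suppose that $f$ is coercive with unbounded domain. Let $\alpha>0$ be the unique exponent with $0<m_\alpha<\infty$. Then*
$$I_\mu(p)\sim m_\alpha^{1/\alpha}\;p\,\Big(\alpha\log\frac1p\Big)^{1-1/\alpha}\quad\text{as }p\downarrow0,$$
*and complements of balls centered at the origin attain this asymptotic value. In particular, if $\alpha=1$, then*
$$\lim_{p\downarrow0}\frac{I_\mu(p)}p=\min_{u\in\mathbb S}\operatorname{dist}(0,\partial f(\infty;u)).$$

*Proof.* Put $\rho:=(L/c_\alpha)^{1/\alpha}$. By Proposition 3.1, the asserted asymptotic value is $\alpha Lp/\rho$. By the definition of $c_\alpha$,
$$\|x\|\le(1+o(1))\rho\quad\text{on }E_p.\tag{12}$$

Let $\mu(A)=p$ and $\mu^+(A)<\infty$. Then $\mu(A^h)\to p$ as $h\downarrow0$. For small $h$, the function $\phi_h:=\max\{1-\operatorname{dist}(\cdot,A)/h,\,0\}$ satisfies the hypotheses of Proposition 4.1. Moreover,
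$$p\le\int\phi_h\,d\mu\le\mu(A^h),\qquad P_h:=\int\|\nabla\phi_h\|\,d\mu\le\frac{\mu(A^h)-p}h.\tag{13}$$
By (8) and (12),
$$(1-o(1))p\le(1+o(1))\frac{\rho}{\alpha L}P_h.$$
Letting $h\downarrow0$ proves the lower bound.

For the upper bound, choose $R$ so that $A:=\{\|x\|\ge R\}$ has measure $p$. By Lemma 3.2, $R\to\infty$ as $p\downarrow0$, and $L\le\psi(R+1)+C\log R$. Hence $R\ge(1-o(1))\rho$. The reverse estimate follows from (7) and (12), so $R\sim\rho$.

For this set, the last inequality in (13) is an equality, and $\langle x,\nabla\phi_h\rangle\ge(R-h)\|\nabla\phi_h\|$. Furthermore,
$$\int_{E\setminus E_p}\|\nabla\phi_h\|\,d\tilde\mu\le CR^{n-1}e^{-L_+}=o(p/R).$$
Thus (8) gives
$$(1-o(1))\frac\rho{\alpha L}P_h\le\mu(A^h)+o(p).$$
Letting $h\downarrow0$, we obtain $\mu^+(A)\le(1+o(1))\alpha Lp/\rho$. $\square$

Our last result identifies the directions in which almost isoperimetric sets can escape.

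**Theorem 4.3.** *Let $f$ satisfy* (A$_1$) *and* (A$_2$)*, and suppose that $m:=m_1\in(0,\infty)$. Put*
$$\mathcal U:=\{u\in\mathbb S\mid mu\in\partial f(\infty;u)\}.$$
*Let $A_k$ be Borel sets with $0<\mu(A_k)\to0$ and $\mu^+(A_k)/\mu(A_k)\to m$. Then, for all $R,\delta>0$,*
$$\mu\Big(A_k\setminus\bigcup_{u\in\mathcal U}V_{R,\delta}(\infty;u)\Big)=o(\mu(A_k)).$$

*Proof.* We have $c_1=m$. By Lemma 3.1, $u\in\mathcal U$ whenever some sequence $x_j\xrightarrow{u}\infty$ satisfies $f(x_j)/\|x_j\|\to m$. In particular, $\mathcal U$ is nonempty.

Choose a Lipschitz function $\chi:\mathbb R^n\to[0,1]$ with $\|\nabla\chi(x)\|\le C/(1+\|x\|)$ that equals $1$ outside $\bigcup_{u\in\mathcal U}V_{R,\delta}(\infty;u)$ and vanishes on $\bigcup_{u\in\mathcal U}V_{2R,\delta/4}(\infty;u)$. By the preceding paragraph, the lower limit at infinity of $f(x)/\|x\|$ over $\{\chi>0\}$ exceeds $m$. So there is $m'>m$ such that $\|x\|\le L/m'$ on $E_p\cap\{\chi>0\}$ for all small $p$.

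Let $p=\mu(A_k)$, and define $\phi_h$ and $P_h$ from $A_k$ as in (13). Apply (8) to $\chi\phi_h$ and to $(1-\chi)\phi_h$. The terms containing $\nabla\chi$ contribute $o(p)$. Using (12) for the second function, we get
$$m'\int\chi\phi_h\,d\mu\le\int\chi\|\nabla\phi_h\|\,d\mu+o(p+P_h),$$
$$m\int(1-\chi)\phi_h\,d\mu\le\int(1-\chi)\|\nabla\phi_h\|\,d\mu+o(p+P_h).$$
Add these inequalities and let $h\downarrow0$. By (13),
$$(m'-m)\int_{A_k}\chi\,d\mu+mp\le(1+o(1))\mu^+(A_k)+o(p)=mp+o(p).$$
Hence $\int_{A_k}\chi\,d\mu=o(p)$, which proves the assertion. $\square$

In Example 4.1, these theorems give $I_\mu(p)\sim p$, and almost isoperimetric sets escape in the single direction $(0,1)$.

## 5 Conclusions

For functions satisfying (A$_1$) and (A$_2$), the absence of zero from the directional subdifferentials at infinity characterizes Lipschitz transport from the exponential law. Linear growth of the subgradient norms characterizes Lipschitz transport from the Gaussian law. For coercive functions with unbounded domain, the same subgradient data give the exact small-volume isoperimetric profile. Three questions remain open here.

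1. Our construction does not estimate the Lipschitz constant. How does the best constant for $e^{-\beta f}$ behave as $\beta\to\infty$?

2. Can the source dimension $2n+5$ be reduced to $n$, and when is the optimal transport map itself Lipschitz?

3. What is the isoperimetric profile when $e^{-f}$ is integrable but $f$ is not coercive?
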